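\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\one}{\mathbf 1}
\newcommand{\sA}{\mathsf A}
\newcommand{\sG}{\mathsf G}
\newcommand{\sS}{\mathsf S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Tr}{Tr}

\title{The Sharp Threshold and the Optimal Score for Semidefinite Recovery of a Hidden Community of Size $\Theta(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

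\begin{abstract}
A community of $K\sim c\sqrt n$ indices is hidden in an $n\times n$ symmetric matrix whose entries have law $P$ inside the community and law $Q$ elsewhere. The semidefinite program (SDP) of Hajek, Wu and Xu looks for it after applying a score function to each entry. We determine the exact recovery threshold of this program for general $P$, $Q$ and score, and then optimize over the score. (1) Above the threshold the true cluster matrix is the unique solution. Below it, outside a degenerate case, every solution has vanishing overlap with the truth. (2) The optimal score is explicit and essentially unique. It is not the log-likelihood ratio unless that ratio takes only two values, and the relaxation of maximum likelihood can lose an arbitrarily large factor. (3) With the optimal score, the critical value of $K^2\chi^2(P\|Q)/n$ lies between $1/4$ and $4$, and both constants are sharp. In particular, SDP can beat message passing, whose critical value is $1/e$. We also find the sharp planted clique threshold at every fixed level of the Lov\'asz--Schrijver hierarchy for edge densities at most $1/4$, and the sharp SDP threshold for $\Theta(\sqrt n)$ communities.
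\end{abstract}

\section{Introduction}

\subsection{Motivation and problem setup}

A clique planted in a random graph, and a block of elevated mean planted in a Gaussian matrix, are instances of the following model \cite{DM15,HWX16}.

\begin{definition}[Hidden community]
Let $P\ll Q$ be probability measures on $\X$ and let $C^*\subset[n]$ be a uniformly random set of size $K$. Given $C^*$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent. They have law $P$ if $i,j\in C^*$ and law $Q$ otherwise.
\end{definition}

Throughout, $P$ and $Q$ are fixed and $K/\sqrt n\to c\in(0,\infty)$. This is the scale at which the known efficient algorithms begin to work, so they are distinguished by the constant $c$ that they need.

Hajek, Wu and Xu \cite{HWX16} analyzed an SDP whose input is $L_{ij}=f(A_{ij})$ for an arbitrary score $f$. When $f=\log\frac{dP}{dQ}$ it is a relaxation of maximum likelihood. Their sufficient and necessary conditions do not meet at our scale. For a clique in $\mathcal G(n,1/2)$ they place the threshold between $c=1/2$ and $c=2$. For $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ they place it between $\mu=\sqrt{\log(1+1/(4c^2))}$ and $\mu=2/c$. They expected the SDP barrier to be weaker than the spectral one, and they found SDP inferior to message passing in part of the regime $K=\Theta(n/\log n)$. This leaves a basic question.
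\begin{quote}
\emph{How small a community can the SDP recover, and which score should it be given?}
\end{quote}
The difficulty is that the program has one spectral constraint and $\Theta(n^2)$ entrywise inequalities. When $K\asymp\sqrt n$, both kinds matter at leading order.

\subsection{Main results}

We answer both parts of the question.
\begin{itemize}
\item Each score has a sharp threshold $c^*(f)$, given by scalar equations that couple a Gaussian variable to a semicircular one (Theorem~\ref{thm:main}).
\item The best score is $\Psi^{-1}(\kappa\frac{dP}{dQ})$, where $\Psi(x)=\E(\mathcal N(0,1)+x)_+$ and $\kappa$ solves a scalar equation. It strictly beats the log-likelihood ratio whenever that ratio takes more than two values (Theorem~\ref{thm:score}).
\item With the best score, the critical value of $c^2\chi^2(P\|Q)$ ranges between $1/4$ and $4$. Depending on the model, SDP is thus worse than the spectral method or better than message passing (Theorem~\ref{thm:range}).
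\item For a clique in $\mathcal G(n,q)$ with $q\le1/4$, each further round of the Lov\'asz--Schrijver hierarchy multiplies the threshold by exactly $\sqrt q$ (Theorem~\ref{thm:LS}).
\item The threshold for $n/K$ communities is again $c^*(f)$ (Theorem~\ref{thm:many}).
\end{itemize}

The closest earlier work is that of Potechin and Xu \cite{PX26}, who obtained the sharp asymptotics of the Lov\'asz number of $\mathcal G(n,1/2)$. Feige and Grinberg \cite{FG25} had studied that problem using free probability heuristics. There the entrywise constraints are linear equations, and the matching lower bound comes from the symmetry between a graph and its complement. Here the constraints are inequalities and there is no such symmetry. Guo, Fang and Lu \cite{GFL26} found the SDP threshold for $\Theta(\log n)$ communities, where it is governed by extreme degrees and the spectral edge. Feige and Krauthgamer \cite{FK03} found the value of each fixed level of the Lov\'asz--Schrijver hierarchy on $\mathcal G(n,1/2)$ up to a constant factor.

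Our primal and dual solutions come from a single construction (Theorem~\ref{thm:real}), which alternates a nonlinear spectral map with a nonlinear entrywise map. It draws on several existing ideas. Graph matrices are developed in \cite{AMP}, and their concatenation is related to orthogonal polynomials in \cite{PX26,CPTX26}. Hermite polynomials of diagrams appear in \cite{JP}. Removing the linear part of each map is the principle of orthogonal and vector approximate message passing \cite{MP17,RSF19}. Our norm bound follows the walk encodings of \cite{FuK81,HKPX23}. The diagrams that arise are series--parallel graphs. Kunisky and Mao \cite{KM26} count such graphs directly to find cliques in $\mathcal G(n,1/2)$ for $c>0.3320$, so our thresholds are limits of relaxations and not of all efficient algorithms.

\subsection{Notation}

We write $\I$, $\J$ and $\one$ for the identity matrix, the all-one matrix and the all-one vector. The spectral norm is $\|\cdot\|$ and the entrywise product is $\circ$. For a function $f$ on $\X$, the matrix $f(A)$ has entries $f(A_{ij})$ and zero diagonal. A \emph{null matrix} has i.i.d.\ entries of law $Q$ above the diagonal.

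The variables $\sA\sim Q$, $\sG\sim\mathcal N(0,1)$, $\sS$ and $\sS'$ are independent, and the last two have the semicircle density $\sqrt{4-x^2}/(2\pi)$. We write $\sd$ for standard deviation.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We use the following standard facts about a null matrix $A$ and a centered function $\zeta$ with all moments finite. W.o.p., the entries of $\zeta(A)$ are at most $n^{o(1)}$, their average over a given set of polynomial size is $o(1)$, and $\|\zeta(A)\|\le3\sd(\zeta)\sqrt n$. The last fact follows by truncation and the moment method of \cite{FuK81}.

\section{Semidefinite programming relaxations}

A \emph{score} is a function $f:\X\to\R$ with all moments finite under $P$ and $Q$, such that
\[
\alpha:=\E_Pf>\beta:=\E_Qf .
\]
With $L=f(A)$, the program of \cite{HWX16} is
\begin{equation}\label{eq:sdp}
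\max\ \ip LZ\quad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad Z_{ii}\le1,\quad\Tr Z=K,\quad\ip\J Z=K^2 .
\end{equation}
Let $\xi$ be the indicator of $C^*$ and $Z^*=\xi\xi^\top$. Increasing affine changes of $f$ do not affect the maximizers.

A score is \emph{regular} if $Q(f>\alpha)>0$. Otherwise it is \emph{degenerate}. In that case $f=\alpha$ holds $P$-almost surely and $Q(f=\alpha)>0$. Planted clique is the main example. For a degenerate score $Z^*$ is always a maximizer, and the issue is uniqueness.

\section{Analysis of SDP in the general model}

For $g:\X\to[-\infty,\infty)$ and $t\in(-2,2)$, put
\[
T=(\sG+g(\sA))_+,\qquad F=(\sS-t)_+ .
\]
Up to scaling, $T$ models an entry of a primal solution and $F$ models an eigenvalue. We call $(g,t)$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\cov(T,\sG)+\cov(F,\sS)=1,\qquad\corr^2(T,\sG)+\corr^2(F,\sS)=1 .
\end{equation}
Given a score $f$, we require in addition that
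\begin{equation}\label{eq:fit}
g=b+\theta(f-\alpha),\qquad\E[T\,(f(\sA)-\alpha)]=0 .
\end{equation}
Here $b\in\R$. For a regular score $\theta\in(0,\infty)$. For a degenerate score $\theta=\infty$, with the convention $\infty\cdot0=0$.

\begin{theorem}[Sharp threshold]\label{thm:main}
For every score, \eqref{eq:bal}--\eqref{eq:fit} have a solution. For any solution, let
\[
c^*(f)=\frac{\E T}{\sd T}\cdot\frac{\sd F}{\E F}.
\]
The following hold w.o.p.
\begin{enumerate}
\item[(i)] If $c>c^*(f)$, then $Z^*$ is the unique maximizer of \eqref{eq:sdp}.
\item[(ii)] If $c<c^*(f)$ and $f$ is regular, then every maximizer $Z$ has $\ip Z{Z^*}=o(K^2)$.
\item[(iii)] If $c<c^*(f)$ and $f$ is degenerate, then some maximizer $Z$ has $\ip Z{Z^*}=o(K^2)$.
\end{enumerate}
In particular, $c^*(f)$ does not depend on the solution chosen.
\end{theorem}

\begin{remark}
Local cuts do not lower the threshold. The matrix $Z$ that defeats $Z^*$ in the proof has $Z_{ii}=K/n$ and $0\le Z_{ij}\le n^{-1+o(1)}$. On any $n^{1/2-\epsilon}$ indices, it is therefore the second moment matrix of a random set with at most two elements. So it satisfies every linear inequality on those indices that is valid for cluster matrices.
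\end{remark}

The proof rests on the next theorem. For $h:\R\times\X\to\R$ and $\phi:[-2,2]\to\R$, we regard $h=h(\sG,\sA)$ and $\phi=\phi(\sS)$ as random variables, and set
\[
\partial h=\partial_xh(\sG,\sA),\qquad\partial\phi=\frac{\phi(\sS)-\phi(\sS')}{\sS-\sS'} .
\]
For Lipschitz functions, $\E\,\partial h=\E[\sG h]$ and $\E\,\partial\phi=\E[\sS\phi]$.

\begin{theorem}[Prescribing entries and spectrum]\label{thm:real}
Let $h(\cdot,a)$ be Lipschitz uniformly in $a$, with range $I(a)$ equal to a point, a closed half-line or $\R$. Let $h(0,\sA)$ and $f(\sA)$ have all moments finite, with $f(\sA)$ nonconstant. Let $\phi$ be Lipschitz. Put $r=\E[\sG h]$ and $s=\E[\sS\phi]$, and assume
\begin{equation}\label{eq:match}
\var h=\var\phi=r^2+s^2,\qquad\var(\partial h)\var(\partial\phi)<r^2s^2 .
\end{equation}
Let $A$ be a null matrix and $\epsilon>0$. There are a constant $m$ with $|m-\E h|\le\epsilon$ and a symmetric zero-diagonal matrix $X=X(A)$ such that, with $\bar X=X-m(\J-\I)$, each of the following holds w.o.p.
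\begin{enumerate}
\item[(a)] $X_{ij}\in I(A_{ij})$ and $|X_{ij}|\le n^{o(1)}$ for all $i\ne j$.
\item[(b)] $\lambda_{\max}(\bar X)\le(\max\phi-\E\phi+\epsilon)\sqrt n$.
\item[(c)] $|n^{-2}\ip X{f(A)}-\E[hf(\sA)]|\le\epsilon$.
\item[(d)] For a given set $C$ with $|C|\ge n^{1/3}$, both $\max_i|\sum_{j\in C}\bar X_{ij}|$ and $\|\bar X_{CC}\|$ are $o(|C|)$.
\end{enumerate}
\end{theorem}

Here is the idea behind \eqref{eq:match}. We build $\bar X\approx rR+sS$, where $R$ has Gaussian-like entries and $S$ has a semicircular spectrum. Viewed entrywise, $rR$ is the linear part of $h(R,A)$ and $sS$ is the rest. Viewed spectrally, $sS$ is the linear part of $\sqrt n\,\phi(S/\sqrt n)$ and $rR$ is the rest. The equalities in \eqref{eq:match} make the two views consistent. The inequality makes the alternation between them a contraction. The proof is in the appendices.

\section{The optimal score}

Let $\ell=dP/dQ$ and $\chi^2=\var\ell(\sA)$. The function $\Psi(x)=\E(\sG+x)_+$ is an increasing bijection from $\R$ to $(0,\infty)$.

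\begin{theorem}\label{thm:score}
Suppose $P\ne Q$, and $\ell$ and $\log\ell$ have all moments finite under $Q$. There are $\kappa>0$ and $t$ such that $(f^\star,t)$ is balanced, where
\[
f^\star=\Psi^{-1}(\kappa\ell).
\]
Every score $f$ satisfies $c^*(f)\ge c^*(f^\star)$, with equality only if $f$ is almost surely an increasing affine function of $f^\star$. In particular, $c^*(\log\ell)>c^*(f^\star)$ unless $\ell$ takes only two values.
\end{theorem}

The optimal score grows linearly in $\ell$ for large $\ell$, and behaves like $-\sqrt{2\log(1/\ell)}$ for small $\ell$.

\subsection{Comparison to spectral methods and message passing}

The natural signal-to-noise ratio is $\lambda=c^2\chi^2$. Applied to the matrix $(\ell-1)(A)$, the spectral method has threshold $\lambda=1$ and message passing has threshold $\lambda=1/e$, under tail conditions that hold for random graphs \cite{DM15}. Let $\lambda^*=c^*(f^\star)^2\chi^2$. For planted clique all scores are equivalent, and we define $\lambda^*$ using any of them.

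\begin{theorem}\label{thm:range}
In the setting of Theorem~\ref{thm:score}, and for planted clique,
\[
1/4<\lambda^*<4 .
\]
Along any sequence of models with $\chi\to0$, we have $\lambda^*\to4$. For a clique in $\mathcal G(n,q)$, we have $\lambda^*<1$ if $q\le1/4$, $\lambda^*<1/e$ if $q\le1/100$, and $\lambda^*\to1/4$ as $q\to0$. Finally, $c^*(f)>1/(2\chi)$ holds for every score and every $P\ll Q$ with $\chi<\infty$.
\end{theorem}

\begin{remark}[Submatrix localization]
Let $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$. Maximum likelihood corresponds to $f(a)=a$. Since $c^*(f)$ depends on $P$ only through $\alpha=\mu$, we may replace $P$ by $Q(\cdot\mid a>x)$, with $x<\mu$ chosen to give mean $\mu$. This law has $\chi^2\le1/Q(a>\mu)$. Theorem~\ref{thm:range} then gives, as $\mu\to\infty$,
\[
c^*(\log\ell)\ge\tfrac12\sqrt{Q(a>\mu)}=e^{-(1+o(1))\mu^2/4},\qquad c^*(f^\star)<\frac2{\sqrt{e^{\mu^2}-1}} .
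\]
So the relaxation of maximum likelihood needs a community that is larger by a factor exponential in $\mu^2$.
\end{remark}

\section{Planted clique and the Lov\'asz--Schrijver hierarchy}

Let $P=\mathrm{Bern}(1)$ and $Q=\mathrm{Bern}(q)$, and write $c_q$ for the threshold in Theorem~\ref{thm:main}. Here $T=\sA(\sG+b)_+$. For $q=1/2$, solving \eqref{eq:bal} numerically gives $b\approx1.604$, $t\approx-0.064$ and $c_{1/2}\approx0.993$.

Let $\mathcal K_0$ be the set of $x\in[0,1]^n$ with $x_i+x_j\le1$ for all distinct nonadjacent $i,j$. Following \cite{LS91}, let $\mathcal K_d$ be the set of $x$ that have a \emph{witness}: a symmetric matrix $Z\succeq xx^\top$ with diagonal $x$, whose columns satisfy
\[
Z_i\in x_i\mathcal K_{d-1},\qquad x-Z_i\in(1-x_i)\mathcal K_{d-1}.
\]
The $d$-round relaxation maximizes $\sum_ix_i$ over $\mathcal K_d$.

\begin{theorem}\label{thm:LS}
Fix $d\ge1$ and put $\underline c_q=\min\{c_q,1/(2\sqrt{1-q})\}$. The following hold w.o.p.
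\begin{enumerate}
\item[(i)] If $c>c_qq^{(d-1)/2}$, then $\xi$ is the unique maximizer of the $d$-round relaxation.
\item[(ii)] If $c<c_qq^{(d-1)/2}$, or if no clique is planted, then the optimal value divided by $\sqrt{nq^{d-1}}$ lies between $\underline c_q-o(1)$ and $c_q+o(1)$.
\end{enumerate}
If $q\le1/4$, then $\underline c_q=c_q$, so $c_qq^{(d-1)/2}$ is the sharp threshold for every $d$.
\end{theorem}

\section{Block model with $\Theta(\sqrt n)$ communities}

Now partition $[n]$ into $n/K$ communities of size $K$, with law $P$ inside communities and $Q$ between them. Let $Z^*_{ij}$ indicate that $i$ and $j$ lie in the same community. After an affine change of variables, the relaxation in \cite[Section 6]{HWX16}, with a general score, reads
\begin{equation}\label{eq:many}
\max\ \ip LZ\quad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad Z_{ii}=1,\quad Z\one=K\one .
\end{equation}

\begin{theorem}\label{thm:many}
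Let $f$ be regular. W.o.p., $Z^*$ is the unique maximizer of \eqref{eq:many} if $c>c^*(f)$, and is not a maximizer if $c<c^*(f)$.
\end{theorem}

\section{Discussions}

The likelihood is the right objective for a search over communities. A relaxation must instead defeat diffuse matrices that imitate a community. The hardest such matrix has conditional mean proportional to $\ell(A_{ij})$, and $f^\star$ is the Lagrange multiplier of that requirement. This is why the two objectives differ.

Our results leave several questions open. We do not know the Lov\'asz--Schrijver constant for $q=1/2$ and $d\ge2$, or the sum-of-squares constant at any degree above two. We do not treat $c=c^*(f)$, or laws that vary with $n$. Finally, vanishing overlap does not rule out that an eigenvector of the solution reveals the community for some $c<c^*(f)$.

\section{Proofs}

\subsection{The scalar equations}\label{sec:scalar}

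Let $\rho=\mathbb P\{T>0\}=\cov(T,\sG)$ and $\bar\rho=1-\rho$. The function
\[
\cov(F,\sS)=\frac1{6\pi}\int_t^2(4-x^2)^{3/2}\,dx
\]
decreases from $1$ to $0$. So the first equation of \eqref{eq:bal} determines $t$ continuously from $g$, and we always choose $t$ this way. Put
\[
v=\sd(T-\rho\sG),\qquad w=\sd(F-\bar\rho\sS).
\]
Then $\var T=\rho^2+v^2$ and $\var F=\bar\rho^2+w^2$, so the second equation of \eqref{eq:bal} says $vw=\rho\bar\rho$.

Suppose $\E[Tg]=b\,\E T$, as holds under \eqref{eq:fit}, and put $\gamma=b-\E T$. From $T^2=T(\sG+g)$ and $F^2=F(\sS-t)$ we get
\begin{equation}\label{eq:id}
\gamma\,\E T=v^2-\rho\bar\rho,\qquad(t+\E F)\,\E F=\rho\bar\rho-w^2 .
\end{equation}
Since $t+\E F=\E(t-\sS)_+>0$, we always have $w^2<\rho\bar\rho$. Therefore:
\begin{enumerate}
\item[(S1)] If $b\le0$, then $vw<\rho\bar\rho$.
\end{enumerate}
Next, $\rho\bar\rho/w$ is a bounded function of $t$. Indeed, $\bar\rho\le2\E F$ and $(\E F)^2\le\mathbb P\{\sS>t\}\E F^2$ give $\bar\rho/w\to0$ as $t\to2$. The same argument for $(t-\sS)_+$ gives $\rho/w\to0$ as $t\to-2$. Therefore:
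\begin{enumerate}
\item[(S2)] If $v$ exceeds an absolute constant, then $vw>\rho\bar\rho$.
\end{enumerate}

\paragraph{Existence of a solution.}
Let $f$ be regular and $b\ge0$. The function $\theta\mapsto\E(\sG+b+\theta(f-\alpha))_+^2$ is strictly convex and coercive, and its derivative at zero is $2\Psi(b)(\beta-\alpha)<0$. Its minimizer is thus positive, continuous in $b$, and satisfies \eqref{eq:fit}. For a degenerate score, \eqref{eq:fit} holds for every $b$. In both cases,
\[
v\sd(f)\ge\cov(T,f)=(\alpha-\beta)\E T\ge(\alpha-\beta)Q(f\ge\alpha)\,b .
\]
By (S1), (S2) and continuity, some $b>0$ gives $vw=\rho\bar\rho$.

\paragraph{Two pairs satisfying \eqref{eq:match}.}
At a solution, the right sides of \eqref{eq:id} equal $v(v-w)$ and $w(v-w)$. Hence $v>w$ and $\gamma>0$. Also $\sd F/\sd T=w/\rho=\bar\rho/v$. It follows that
\begin{equation}\label{eq:cstar}
c^*(f)=\frac{\bar\rho\,\E T}{v\,\E F}=\frac\eta\gamma,\qquad\text{where}\quad\eta=\frac v\rho\,(t+\E F).
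\end{equation}
Define a dual pair and a primal pair by
\begin{align*}
h_{\rm d}(x,a)&=\max\{g(a),-x\},&\phi_{\rm d}(x)&=\frac v\rho\min\{x,t\},\\
h_{\rm p}(x,a)&=-\frac w{\rho\,\E F}(x+g(a))_+,&\phi_{\rm p}(x)&=-\frac{(x-t)_+}{\E F}.
\end{align*}
Using $h_{\rm d}=T-\sG$ and $\min\{\sS,t\}=\sS-F$, we find
\[
\begin{array}{c|ccccc}
&r&s&\var h=\var\phi&\E h&\max\phi-\E\phi\\\hline
\text{dual}&-\bar\rho&v&\bar\rho^2+v^2&\E T&\eta\\
\text{primal}&-w/\E F&-\bar\rho/\E F&(w^2+\bar\rho^2)/(\E F)^2&-c^*(f)&1
\end{array}
\]
This gives the equalities in \eqref{eq:match}. The inequality is unaffected by rescaling $h$ or $\phi$, so it suffices to check it for $(T,F)$ and $(T-\sG,\sS-F)$. For both pairs, $r^2s^2=\rho^2\bar\rho^2$. The variable $\partial T$ is Bernoulli with variance $\rho\bar\rho$. The variable $\partial F$ lies in $[0,1]$, has mean $\bar\rho$ and is not Bernoulli, so its variance is less than $\rho\bar\rho$. Thus Theorem~\ref{thm:real} applies to both pairs.

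For regular $f$, the same reasoning applies with $\alpha$ replaced in \eqref{eq:fit} by any \emph{level} $\alpha'\in[\alpha,f_{\max})$, where $f_{\max}=\operatorname{ess\,sup}_Qf$. We fix a solution for each level and write $c(\alpha')$ for its constant \eqref{eq:cstar}. For degenerate $f$ the only level is $\alpha$.

\subsection{Sufficient conditions}\label{sec:suff}

Condition on $C^*$. Let $A'$ be the null matrix obtained from $A$ by resampling the entries inside $C^*$ from $Q$. Put $\Pi=\I-Z^*/K$, and for feasible $Z$ put $\Delta=\ip{Z^*}{Z^*-Z}$. Since $0\le Z_{ij}\le1$, the constraints give
\begin{equation}\label{eq:Delta}
\sum_{i,j}|Z_{ij}-Z^*_{ij}|=2\Delta,\qquad\Tr(\Pi Z)=\Delta/K .
\end{equation}
The mass of $Z$ outside $C^*\times C^*$ is $\Delta$. At most $\Tr(\Pi Z)=\Delta/K$ of it lies on the diagonal.

\begin{lemma}\label{lem:upper}
Fix a level $\alpha'$ and $\epsilon>0$. W.o.p., every feasible $Z$ satisfies
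\[
\ip L{Z-Z^*}\le\Big[\alpha'-\alpha+\frac\gamma\theta\Big(\frac{c(\alpha')}c-1+\epsilon\Big)\Big]\Delta .
\]
In the degenerate case, $\theta$ here stands for a finite positive number depending on the data.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:real} to the dual pair and $A'$. By (a), for distinct $i,j$ not both in $C^*$,
\begin{equation}\label{eq:dom}
\bar X_{ij}\ge\theta(L_{ij}-\alpha')+\gamma-\epsilon .
\end{equation}
In the degenerate case this holds for a large finite $\theta$, since there are finitely many entries.

Let $W$ be $\bar X$ with its off-diagonal entries inside $C^*$ replaced by $\theta(L_{ij}-\alpha)$. The new entries are i.i.d.\ and centered, and they vanish in the degenerate case. By (b) and (d),
\[
\lambda_{\max}(W)\le(\eta+2\epsilon)\sqrt n,\qquad\max_i|(W\xi)_i|=o(K).
\]
So the entries of $W-\Pi W\Pi$ are uniformly $o(1)$. Using \eqref{eq:Delta} and $\Pi Z^*=0$,
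\[
\ip W{Z-Z^*}=\ip W{\Pi Z\Pi}+o(\Delta)\le(\eta+2\epsilon)\sqrt n\,\Delta/K+o(\Delta).
\]
The off-diagonal entries of $Z-Z^*$ sum to zero, so \eqref{eq:dom} gives
\[
\theta\ip L{Z-Z^*}\le\ip W{Z-Z^*}+\big(\theta(\alpha'-\alpha)-\gamma+\epsilon+o(1)\big)\Delta .
\]
Combine the two bounds, use $\eta=\gamma c(\alpha')$, and rescale $\epsilon$.
\end{proof}

Take $\alpha'=\alpha$. If $c>c^*(f)$ and $\epsilon$ is small, the bracket is negative. By \eqref{eq:Delta}, $\Delta>0$ unless $Z=Z^*$. This proves Theorem~\ref{thm:main}(i).

\subsection{Necessary conditions}\label{sec:nec}

Fix a level $\alpha'$. Apply Theorem~\ref{thm:real} to the primal pair and $A'$, and change sign. We obtain $Y\ge0$, with entries at most $n^{o(1)}$, that vanishes wherever $g(A'_{ij})=-\infty$. For some constant $m=c(\alpha')+O(\epsilon)$ it satisfies
\begin{equation}\label{eq:Y}
Y-m\J\succeq-(1+2\epsilon)\sqrt n\,\I,\qquad(Y\one)_i=(m+o(1))n,\qquad\ip LY=(m\alpha'+O(\epsilon))n^2 .
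\end{equation}
The last relation uses \eqref{eq:fit} and the fact that the resampled entries contribute $o(n^2)$. Suppose $c<c(\alpha')$, and put
\begin{equation}\label{eq:Z}
Z=\frac Kn\I+\frac{K(K-1)}{\ip\J Y}\,Y .
\end{equation}
For small $\epsilon$, the least eigenvalue of $Z$ is at least a positive constant times $K/n$. So $Z$ is feasible, and $\ip Z{Z^*}=o(K^2)$.

If $f$ is degenerate, then $L_{ij}=\alpha$ on the support of $Y$. Hence $\ip LZ=\ip L{Z^*}$, which proves Theorem~\ref{thm:main}(iii).

If $f$ is regular, replace $Y$ in \eqref{eq:Z} by
\[
Y+\delta\,\one_{\{f>\alpha'\}}(A')+\delta^2(\J-\I).
\]
This lowers the least eigenvalue of $Y$ by $O(\delta\sqrt n)$, so $Z$ remains feasible for small $\delta$. It raises $n^{-2}\ip{L-\alpha'\J}Y$ by $\delta\,\E(f-\alpha')_+-O(\delta^2)$. Taking first $\delta$ and then $\epsilon$ small, we obtain
\begin{equation}\label{eq:gain}
\ip LZ\ge(\alpha'+\delta')K^2\quad\text{for a constant }\delta'>0 .
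\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\Lambda=\max_Z\ip L{Z-Z^*}/K^2$, and let $\bar\alpha$ be the supremum of the levels with $c<c(\alpha')$. We have $\ip L{Z^*}=(\alpha+o(1))K^2$. Also $\Lambda=O(1)$, since $\|L-\beta(\J-\I)\|=O(\sqrt n)$. So \eqref{eq:gain} shows that $\bar\alpha<\infty$, and that there is $\delta_0>0$ such that for every $\epsilon>0$, w.o.p.,
\[
\Lambda\ge\max\{\delta_0,\ \bar\alpha-\alpha-\epsilon\}.
\]
We claim that every maximizer satisfies $\Lambda\le(\bar\alpha-\alpha+\epsilon)\Delta/K^2+o(1)$. If $\bar\alpha<f_{\max}$, this is Lemma~\ref{lem:upper} at a level slightly above $\bar\alpha$. If $\bar\alpha=f_{\max}$, bound $L_{ij}-\alpha$ by $\bar\alpha-\alpha$ outside the community. The centered block inside the community has norm $O(\sqrt K)$ and contributes $O(K^{3/2})$. This proves the claim.

Together the bounds give $\Lambda\le(\Lambda+2\epsilon)\Delta/K^2+o(1)$. Hence $\ip Z{Z^*}/K^2=1-\Delta/K^2\le3\epsilon/\delta_0$.
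\end{proof}

\subsection{The optimal score}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
For $g=\Psi^{-1}(\kappa\ell)$ we have $\E[T\mid\sA]=\kappa\ell$. Hence $\E[Tg]=b\,\E T$ with $b=\E_Pg$. As $\kappa\to0$, we have $b\to-\infty$. As $\kappa\to\infty$, we have $v\ge\kappa\chi\to\infty$. So (S1) and (S2) give a balanced $\kappa$.

The resulting $f^\star$ is increasing in $\ell$ and is $O(1+\ell+|\log\ell|)$, so it is a score. Since $P$ and $Q$ are equivalent, all scores are regular. The function $g=f^\star$ solves \eqref{eq:fit} for the score $f^\star$, with $\theta=1$.

Let $Y=-h_{\rm p}$ and $V=-\phi_{\rm p}$ come from the primal pair of $f^\star$. Then $Y,V\ge0$, $\E V=1$ and $\E[Y\mid\sA]=c^*(f^\star)\ell$. With $r_0=\E[\sG Y]$ and $s_0=\E[\sS V]$, \eqref{eq:match} gives
\[
\sd(Y-r_0\sG)=s_0,\qquad\sd(V-s_0\sS)=r_0 .
\]
Now let $g,T,\rho,v,\gamma,\eta$ refer to an arbitrary score $f$, and let $X$ and $\Phi$ be the centered versions of its $h_{\rm d}$ and $\phi_{\rm d}$. Then $X\ge g-\E T$ and $\Phi\le\eta$. Moreover $\sd(X+\bar\rho\sG)=v$ and $\sd(\Phi-v\sS)=\bar\rho$. Split off the linear parts and apply the Cauchy--Schwarz inequality to the remainders, once for each pair:
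\[
c^*(f^\star)\gamma=\E[Y(g-\E T)]\le\E[XY]\le vs_0-\bar\rho r_0\le\E[\Phi V]\le\eta=c^*(f)\gamma .
\]
Equality forces $X+\bar\rho\sG$ to be a positive multiple of $Y-\E Y-r_0\sG$. As functions of $\sG$, these have their only kinks at $-g(\sA)$ and $-f^\star(\sA)$. So $g=f^\star$ almost surely.

Finally, $\log\ell=\log\Psi(f^\star)-\log\kappa$, and $\log\Psi$ is strictly concave. It therefore agrees with an affine function at no more than two points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
For any score, with $X$ as above,
\[
\gamma=\E[\ell\,(g-\E T)]\le\E[\ell X]=\E[(\ell-1)(X+\bar\rho\sG)]\le\chi v .
\]
Also $\rho=\E[-\sS(t-\sS)_+]<2(t+\E F)$. So \eqref{eq:cstar} gives
\begin{equation}\label{eq:lo}
c^*(f)\chi\ge(t+\E F)/\rho>1/2 .
\end{equation}
For $f^\star$ and for planted clique, $\E[T\mid\sA]=\ell\,\E T$. Hence $v\ge\chi\,\E T$, and \eqref{eq:cstar} gives
\begin{equation}\label{eq:hi}
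\sqrt{\lambda^*}\le\bar\rho/\E F=\E[\sS F]/\E F<2 .
\end{equation}

If $\chi\to0$, then $c^*\to\infty$ by \eqref{eq:lo}. Since $(\E T)^2\le\rho\,\E T^2$ and $\sd F\le1$, we have $c^*\le\sqrt{\rho/\bar\rho}\,/\E F$. So $t\to2$, and \eqref{eq:lo} gives $\lambda^*\to4$.

For planted clique, $\rho\le q$. The ratio in \eqref{eq:hi} increases with $t$, because $(x-t')_+/(x-t)_+$ increases with $x$ when $t'>t$. At $t=-1/2$, integration gives $0.70<\bar\rho<0.71<\E F$. So $q\le1/4$ forces $t<-1/2$ and $\lambda^*<1$. Next,
\[
\frac1{6\pi}\int_{1.65}^2(4-x^2)^{3/2}dx\ge\frac{3.65^{3/2}\,0.35^{5/2}}{15\pi}>0.01 .
\]
So $q\le0.01$ forces $\E F\ge-t>1.65$, and $\lambda^*<1.65^{-2}<1/e$. As $q\to0$ we have $t\to-2$, and the bound \eqref{eq:hi} tends to $1/2$.
\end{proof}

\subsection{Lov\'asz--Schrijver relaxations}

\begin{proof}[Proof of Theorem~\ref{thm:LS}]
We induct over common neighborhoods, as in \cite{FK03}. Let $\Gamma(U)$ be the set of common neighbors of $U$, with $\Gamma(\emptyset)=[n]$. W.o.p., $|\Gamma(U)|=(1+o(1))q^{|U|}n$ for all $|U|<d$. Given $C^*$ and the edges meeting $U$, the graph on $\Gamma(U)$ is again a planted clique model. So our w.o.p.\ statements hold on all these graphs at once. Note that witnesses are nonnegative and vanish on non-edges.

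\emph{Part (i).} We show by downward induction on $j\le d-1$ that for every clique $U$ of size $j$ and every $x\in\mathcal K_{d-j}$,
\[
k:=\sum_{i\in\Gamma(U)}x_i\le K-j,
\]
with equality only if $U\subseteq C^*$ and $x=\xi$ on $\Gamma(U)$. The case $j=0$ is (i).

Let $j=d-1$ and $U\subseteq C^*$. The graph on $\Gamma(U)$ has a planted clique of size $K'=K-j$, which is above the threshold of Theorem~\ref{thm:main}. Suppose $k\ge K'$. Restrict a witness to $\Gamma(U)$ and multiply it by $K'/k$. Its trace is now $K'$ and its entries sum to at least $K'^2$. Shrink the off-diagonal part until the sum is exactly $K'^2$. The result is feasible for \eqref{eq:sdp} on $\Gamma(U)$ and vanishes on non-edges, so it is optimal. By Theorem~\ref{thm:main}(i), $x=(k/K')\xi$ on $\Gamma(U)$, and $x\le1$ forces $k=K'$.

If $j=d-1$ and $U\not\subseteq C^*$, then w.o.p.\ $|\Gamma(U)\cap C^*|\le(q+o(1))K$. Add edges to enlarge this clique within $\Gamma(U)$ to size $K-d$. The same argument gives $k\le K-d<K-j$.

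For $j<d-1$, apply the induction hypothesis to the clique $U\cup\{i\}$ and the vector $Z_i/x_i$, for each $i\in\Gamma(U)$ with $x_i>0$. This gives
\[
k^2\le\sum_{i,l\in\Gamma(U)}Z_{il}\le k(K-j).
\]
If $k=K-j$, then $U\cup\{i\}\subseteq C^*$ for all such $i$, and the equality case follows.

\emph{Part (ii).} Adding edges enlarges $\mathcal K_d$. So the upper bound follows from (i), and it suffices to prove the lower bound in $\mathcal G(n,q)$. Each $\mathcal K_l$ is closed under decreasing coordinates within $[0,1]^n$. This follows by induction from convexity, since one can zero out a row and column of a witness.

Let $z_l=(1-\epsilon)^l\,\underline c_q\,q^{(d-1)/2}/\sqrt n$. We show by induction on $l=1,\dots,d$ that
\[
x=\one_U+z\one_{\Gamma(U)}\in\mathcal K_l,\qquad z=z_lq^{-j},
\]
for every clique $U$ of size $j\le d-l$. The case $l=d$ is the lower bound. Take the witness to be $z\I+z^2B$ on $\Gamma(U)\times\Gamma(U)$ and $xx^\top$ elsewhere, where $B\ge0$ is supported on edges. With $N=|\Gamma(U)|$, the semidefinite condition is
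\[
B-\J\succeq-\I/z,\qquad\text{where}\quad\frac1z\ge\frac{(1-o(1))\sqrt{Nq^{\,j+1-d}}}{(1-\epsilon)\,\underline c_q}.
\]

For $l=1$, take $B=Y/m$ from \eqref{eq:Y}, constructed on $\Gamma(U)$ with a much smaller $\epsilon$. The condition holds because $\underline c_q\le c_q$. Each normalized column $Z_i/x_i$ or $(x-Z_i)/(1-x_i)$ equals one on a clique, $o(1)$ on its common neighbors and zero elsewhere. So it lies in $\mathcal K_0$.

For $l\ge2$, take $B=A/q$. Then w.o.p.\ $\|B-\J\|\le(2+o(1))\sqrt{N(1-q)/q}$ by the moment bound of \cite{FuK81}. The condition holds because $j\le d-2$ and $2\underline c_q\sqrt{1-q}\le1$. Each normalized column is nonnegative and dominated by the level $l-1$ vector of $U$ or of $U\cup\{i\}$. So it lies in $\mathcal K_{l-1}$.

Finally, $4(1-q)c_q^2=4q\lambda^*<1$ for $q\le1/4$, by Theorem~\ref{thm:range}.
\end{proof}

\subsection{Many communities}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
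Obtain $A'$ by resampling inside all communities. The matrix $\Pi=\I-Z^*/K$ is still a projection, and \eqref{eq:Delta} still holds. The proof of Lemma~\ref{lem:upper} goes through when we modify every diagonal block and apply (d) to every community. This proves the first claim.

Let $c<c^*(f)$, and let $Z_0$ be $n/K$ times the matrix in \eqref{eq:gain}, at level $\alpha$. The $O(n^{3/2})$ resampled entries are again negligible. The matrix $Z_0$ has unit diagonal, total sum $nK$ and row sums $(1+o(1))K$. Its entries are $\Omega(n^{-1/2})$ and its least eigenvalue is $\Omega(1)$.

As in \cite{HWX16}, correct the row sums by adding $y_i+y_j$ to each off-diagonal entry, where
\[
y_i=\frac{K-(Z_0\one)_i}{n-2}=o(n^{-1/2}).
\]
The result $Z$ is nonnegative, and $Z\one=K\one$ since $\sum_iy_i=0$. On $\one^\perp$ the quadratic form changes only by $-2\operatorname{diag}(y)$, so $Z\succeq0$. Its objective value is at least $(\alpha+\delta'-o(1))nK$, whereas that of $Z^*$ is $(\alpha+o(1))nK$.
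\end{proof}

\appendix

\section{Graph matrices}

In this appendix $\X$ is finite, with at least two points, all of positive mass. Let $A$ be a null matrix, and let $e_1,e_2,\dots$ be an orthonormal basis of the centered functions on $\X$. We use hypercontractivity \cite[Chapter 10]{OD14}: on polynomials of bounded degree in the entries of $A$, any two $L^p$ norms with $1\le p<\infty$ are equivalent, uniformly in $n$.

A \emph{shape} $\sigma$ is a finite simple graph with an ordered pair of distinct \emph{terminals}, with a basis function as the label of each edge, and with no isolated non-terminal vertex. Let $N(\sigma)$ be its number of vertices minus one. Define the zero-diagonal matrix
\[
M(\sigma)_{ij}=n^{-(N(\sigma)-1)/2}\sum_{\psi}\ \prod_{uv\in E(\sigma)}e_{\mathrm{label}(uv)}(A_{\psi(u)\psi(v)}),
\]
where $\psi$ ranges over injections into $[n]$ that send the terminals to $(i,j)$. Its entries have second moment $O(1)$, so they are at most $n^{o(1)}$ w.o.p.

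Extend $M$ linearly to finite formal combinations of shapes, and identify isomorphic shapes. A combination is \emph{symmetric} if it is invariant under exchanging the terminals. Let $\ip\sigma\tau$ count the isomorphisms that preserve labels and ordered terminals. For $x=\sum x_\sigma\sigma$, put
\[
|x|^2=\ip xx,\qquad|x|_*^2=\sum_\sigma N(\sigma)x_\sigma^2\ip\sigma\sigma .
\]

A shape is \emph{linked} if a path joins its terminals. It is a \emph{block} if it is a single edge or is 2-connected. The series composition $\sigma\star\tau$ glues the second terminal of $\sigma$ to the first of $\tau$. A \emph{chain} is a series composition of at least two blocks. The terminals of a chain are nonadjacent, and removing them leaves a connected graph. Parallel composition of chains glues their corresponding terminals. Both operations extend multilinearly, with powers written $x^{\star k}$ and $y^{\parallel j}$. Here $y^{\parallel0}$ is the edgeless shape, whose matrix is $\J-\I$.

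For a function $b=\E b+\sum_i\hat b_ie_i$ and a shape $\sigma$ with nonadjacent terminals, let $b\cdot\sigma=(\E b)\sigma+\sum_i\hat b_i\sigma_i$. Here $\sigma_i$ is $\sigma$ with an edge labeled $e_i$ added between the terminals. Thus $M(b\cdot\sigma)=b(A)\circ M(\sigma)$.

Let $x,x'$ be combinations of blocks and $y,y'$ combinations of chains. An isomorphism preserves the order of blocks in series and permutes parallel chains. Hence
\begin{equation}\label{eq:ip}
\ip{x^{\star k}}{x'^{\star l}}=\one_{k=l}\ip x{x'}^k,\qquad
\ip{b\cdot y^{\parallel j}}{b'\cdot y'^{\parallel l}}=\one_{j=l}\,j!\,\E[bb']\ip y{y'}^j .
\end{equation}
Moreover, $b\cdot y^{\parallel j}$ is a combination of blocks if $j\ge2$ or $\E b=0$.

\begin{lemma}[Norms]\label{lem:norm}
(i) If $\sigma$ is linked, then $\E\Tr(M(\sigma)M(\sigma)^\top)^k=O(n^{k+1})$ for each fixed $k$. Hence $\|M(\sigma)\|\le n^{1/2+o(1)}$ w.o.p.

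(ii) If $z$ is a fixed symmetric combination of blocks, then $\|M(z)\|\le3|z|_*\sqrt n$ w.o.p.
\end{lemma}

\begin{proof}
Divide each matrix by $\sqrt n$ and expand a trace of $2k$ factors. A term is a closed walk $H_1,\dots,H_{2k}$ of labeled copies of shapes. Step $H_i$ has entry $u_i$, exit $u_{i+1}$, vertex set $V_i$ and normalization $n^{-N_i/2}$, where $N_i=|V_i|-1$. We keep only walks with nonzero expectation, so every edge occurs in at least two steps.

Let $V_i^-$ consist of the vertices of $V_i$ that equal $u_1$ or occur in an earlier step. Define $V_i^+$ in the same way using later steps. Then $u_i\in V_i^-$ and $u_{i+1}\in V_i^+$, and each edge of $H_i$ lies inside $V_i^-$ or inside $V_i^+$. So these sets cover $V_i$, and a path between the terminals shows that they intersect. Put
\[
a_i=|V_i\setminus V_i^-|,\qquad b_i=|V_i\setminus V_i^+|,\qquad\delta_i=|V_i^-\cap V_i^+|-1\ge0 .
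\]
Then $a_i+b_i+\delta_i=N_i$. The walk has $1+\sum a_i=1+\sum b_i\le1+\frac12\sum N_i$ vertices. This proves (i).

For (ii), assume $|z|_*=1$ and take $k=\lceil\log^2n\rceil$. We sum over labeled subgraphs, so a copy $H$ of $\sigma$ has coefficient $\omega(H)=z_\sigma\ip\sigma\sigma$. For each vertex $u$,
\begin{equation}\label{eq:open}
\sum_{H\text{ with entry }u}N(H)\,\omega(H)^2n^{-N(H)}\le1 .
\end{equation}

Call step $i$ \emph{bad} if $\delta_i\ge1$. A block has no cut vertex, so every other step is either \emph{opening}, with $V_i^-=\{u_i\}$, or \emph{closing}, with $V_i^+=\{u_{i+1}\}$. The edges of an opening step do not occur earlier, and those of a closing step do not occur later. An edge that lies in no bad step thus occurs exactly twice, with equal labels, and contributes a factor one to the expectation. So the expectation is at most $C_0^{\#\text{bad steps}}$ in absolute value, for a constant $C_0$.

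We encode a walk by $u_1$ and, for each step in order, its type and the following data.
\begin{itemize}
\item Opening: the copy $H_i$.
\item Bad: the copy $H_i$ and, for each of its edges, whether it occurs again and its label at its last occurrence.
\item Closing: the exit $u_{i+1}$.
\end{itemize}
Call an edge \emph{live} at time $i$ if it occurs both before step $i$ and at or after it. The live graph is determined by the earlier part of the code. At a closing step, all edges of $H_i$ are live, and every live edge meeting $V_i\setminus\{u_{i+1}\}$ belongs to $H_i$. So $H_i$ is the unique biconnected component of the live graph that contains $u_i$. Its labels are known from earlier opening or bad steps. The code therefore determines the walk, and a closing step has only $N_i$ choices.

Give a step the weight
\[
N_i\,\omega(H_i)^2n^{-N_i}\ \text{ (opening)},\qquad1/N_i\ \text{ (closing)},\qquad C_1n^{-a_i-1/2}\ \text{ (bad)},
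\]
and let $W^\to$ be the product of these weights. Given the past, there are $n^ak^{O(1)}$ codes for a bad step with $a$ new vertices. By \eqref{eq:open}, the possible next steps have total weight at most $2+o(1)$. Hence $\sum W^\to\le n(2+o(1))^{2k}$. Since $z$ is symmetric, the same bound holds for the weight $W^\leftarrow$ of the reversed walk.

Reversal exchanges opening with closing steps, and $a_i$ with $b_i$. At a bad step, $a_i+b_i+1\le N_i$. So for a large constant $C_1$, each walk contributes at most $\sqrt{W^\to W^\leftarrow}$ in absolute value. By the Cauchy--Schwarz inequality,
\[
\E\Tr(M(z)/\sqrt n)^{2k}\le n(2+o(1))^{2k}.
\]
Markov's inequality gives (ii).
\end{proof}

An \emph{error matrix} is a combination of the matrices of finitely many fixed shapes, with coefficients $O(1)$. Let $\mathsf H_j$ be the monic Hermite polynomials. Let $\mathsf U_k$ be the orthonormal polynomials of the semicircle law, so that $\mathsf U_k\mathsf U_l=\sum_{j=0}^{\min(k,l)}\mathsf U_{k+l-2j}$.

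\begin{lemma}[Products]\label{lem:prod}
(i) Let $y$ be a combination of chains with $|y|=1$, and fix $j$. W.o.p., $M(y^{\parallel j})_{il}=\mathsf H_j(M(y)_{il})+o(1)$ uniformly over $i\ne l$.

(ii) Let $x$ be a symmetric combination of blocks with $|x|=1$. For a polynomial $u=\sum u_k\mathsf U_k$, put $u[x]=u_0\I+n^{-1/2}\sum_{k\ge1}u_kM(x^{\star k})$. Then
\[
u[x]^2=(u^2)[x]+E/n+D,
\]
where $E$ is an error matrix and $D$ is diagonal with $\|D\|=o(1)$ w.o.p.
\end{lemma}

\begin{proof}
Expand an off-diagonal entry of $M(\sigma)\circ M(\tau)$ or of $n^{-1/2}M(\sigma)M(\tau)$ according to which vertices of the two copies coincide. On a doubled edge, write $e_ie_{i'}$ as $\one_{i=i'}$ plus a centered function. We say that the edge \emph{cancels} when the constant is chosen. Delete the non-terminal vertices that become isolated; each contributes a factor $n-O(1)$. Suppose there are $p$ coincidences beyond those forced by the product, and $p'$ deletions. Then the term is a constant times
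\[
n^{(p'-p)/2}(1+O(1/n))\,M(\text{resulting shape}).
\]
Only shared vertices can be deleted, and all neighbors of a deleted vertex are shared.

(i) In $M(y)\circ M(y^{\parallel j})$ we have $p'\le p$. Chains have connected interiors. So equality requires either that $p=0$, or that the first chain cancels completely against one of the other $j$ chains. Therefore
\[
M(y)\circ M(y^{\parallel j})=M(y^{\parallel(j+1)})+jM(y^{\parallel(j-1)})+n^{-1/2}E .
\]
This is the Hermite recurrence, and (i) follows by induction.

(ii) Let $\sigma$ and $\tau$ be series compositions of $k\ge1$ and $l\ge1$ blocks. The copies share $p+1$ vertices, counting the junction. These cannot all be deleted, since by connectivity they would then include an outer terminal. So $p'\le p$, with equality when exactly one shared vertex $v$ survives.

Consider the equality case. If $p=0$, we get $\sigma\star\tau$. Otherwise the deleted vertices form a union of components of $\sigma-v$ that avoids the outer terminal. Every component of $\sigma-v$ contains a terminal. Hence the shared vertices are exactly those of the last $j$ blocks of $\sigma$, for some $j\ge1$. The same reasoning applies to $\tau$, so these blocks cancel against its first $j$ blocks in mirror order. For $x^{\star k}$ and $x^{\star l}$, the sum over such isomorphisms is $\ip xx^j=1$, and $x^{\star(k+l-2j)}$ remains. The case $j=k=l$ identifies the outer terminals, so it does not occur off the diagonal.

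For a diagonal entry of $n^{-1}M(\sigma)M(\tau)$, the same expansion gives terms of $L^2$ norm $O(n^{(p'-p-1)/2})$, with $p'\le p+1$. Equality holds when the root is the only surviving shared vertex. That is the case $j=k=l$, and it contributes $1+O(1/n)$ in total. The other terms are $o(1)$ w.o.p.\ by hypercontractivity. So the matrices $\mathsf U_k[x]$ multiply like the polynomials $\mathsf U_k$, up to the stated errors.
\end{proof}

\begin{lemma}[Approximate fixed point]\label{lem:fix}
Let $(a_k)_{k\ge2}$ be finitely many numbers and $(b_j)_{j\ge0}$ finitely many functions on $\X$. Suppose that $\sum a_k^2=\sum\E b_j^2=1$, that $\E b_0=\E b_1=0$, and that
\[
\nu=\Big(\sum ka_k^2\Big)\Big(\sum j\,\E b_j^2\Big)<1 .
\]
Define $\mathcal Sx=\sum a_kx^{\star k}$ and $\mathcal Py=\sum b_j\cdot y^{\parallel j}/\sqrt{j!}$. For every $\epsilon>0$ there is a symmetric combination of blocks $x$ with
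\[
|x|=1,\qquad|x|_*^2\le1/(1-\nu),\qquad|\mathcal P\mathcal Sx-x|_*\le\epsilon .
\]
\end{lemma}

\begin{proof}
Let $x_0$ be a single edge and $x_{i+1}=\mathcal P\mathcal Sx_i$. These are symmetric combinations of blocks, and they have unit norm by \eqref{eq:ip}. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, \eqref{eq:ip} also gives
\[
1-\ip{x_{i+1}}{x_i}\le\nu\,(1-\ip{x_i}{x_{i-1}}).
\]
Thus $|x_{i+1}-x_i|\to0$.

For a unit combination $x$, let $N_x$ be the random variable equal to $N(\sigma)$ with probability $x_\sigma^2\ip\sigma\sigma$. Its generating function is $\ip x{x'}$, where $x'=\sum\lambda^{N(\sigma)}x_\sigma\sigma$. By \eqref{eq:ip}, $N_{\mathcal Sx}$ is a sum of $k$ independent copies of $N_x$, where $k$ is drawn with probability $a_k^2$. Likewise $N_{\mathcal Py}-1$ is a sum of $j$ independent copies of $N_y-1$, where $j$ is drawn with probability $\E b_j^2$.

So $N_{x_{i+1}}$ is dominated by one plus a sum of independent copies of $N_{x_i}$, whose number is bounded and has mean $\nu$. This gives $\E N_{x_i}\le1/(1-\nu)$ and $\E N_{x_{i+1}}^2\le\nu\,\E N_{x_i}^2+O(1)$. The second moments are thus bounded, and the Cauchy--Schwarz inequality gives $|x_{i+1}-x_i|_*^2=O(|x_{i+1}-x_i|)\to0$.
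\end{proof}

\section{Proof of Theorem~\ref{thm:real}}

By \eqref{eq:match}, $rs\ne0$. Reflecting the arguments of $h$ and $\phi$ if necessary, assume $r,s>0$. Constants in $O(\epsilon)$ depend only on $h$, $\phi$ and $f$, so it suffices to prove the theorem with $O(\epsilon)$ in place of $\epsilon$.

\paragraph{Approximating $\phi$.}
Let $\bar\phi=\max\phi+\epsilon$. Bernstein polynomials converge uniformly to $\sqrt{\bar\phi-\phi}$, with bounded Lipschitz constants. So there is a polynomial $u$ such that $\tilde\phi=\bar\phi-u^2$ and $\partial\tilde\phi$ are within $\epsilon$ of $\phi$ and $\partial\phi$ in $L^2$. Write
\[
\tilde\phi=\phi_0+s_1\mathsf U_1+r_1\sum_{k\ge2}a_k\mathsf U_k,\qquad\sum a_k^2=1,\quad r_1>0 .
\]
Since $\partial\mathsf U_k=\sum_{i+j=k-1}\mathsf U_i(\sS)\mathsf U_j(\sS')$, we have $\var\partial\tilde\phi=r_1^2\sum ka_k^2$.

\paragraph{Approximating $h$.}
Let $a$ be such that $I(a)$ is not a point. There are a rational polynomial $k$ and a rational $\delta>0$ such that $h(0,a)+k$ is within $\epsilon$ of $h(\cdot,a)$ in the Gaussian Sobolev space $W^{1,2}$, and
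\begin{equation}\label{eq:slack}
h(0,a)+k(x)\pm\delta\in I(a)\quad\text{for all }x\in\R .
\end{equation}
For $I(a)=\R$ this is the density of polynomials. For $I(a)=[l,\infty)$, approximate the Lipschitz function $\sqrt{h(\cdot,a)-l+\delta}$ by a polynomial in $W^{1,4}$, square it, and add a constant slightly above $l+\delta$. The other half-line is symmetric.

Enumerate the pairs $(k,\delta)$ and assign to each such $a$ the first pair that works. Let $\X_1$ be the set of $a$ whose pair lies in a long finite initial segment, and set $k=0$ outside $\X_1$. By the uniform Lipschitz bound, the overall $L^2$ errors in $h$ and $\partial h$ are $O(\epsilon)$. Also $Q(\X_1)>0$, because $r\ne0$.

Choose a finite partition of $\X$, with at least two cells of positive mass, on whose cells $k$ and $\one_{\X_1}$ are constant. Refine it until $h(0,\cdot)$ and $f$ are within $\epsilon$ of their cell averages in $L^2$. Then
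\[
h(0,a)+k(x,a)=\tilde h(x,a)+\zeta(a),
\]
where $\tilde h$ is a polynomial in $x$ that depends only on the cell of $a$, and $\zeta$ is centered with $\sd\zeta\le\epsilon$. We apply Appendix A to the finite space of cells. Write
\[
\tilde h(x,a)=m+r_2x+s_2\sum_{j\ge0}b_j(a)\frac{\mathsf H_j(x)}{\sqrt{j!}},\qquad\E b_0=\E b_1=0,\quad\sum\E b_j^2=1,\quad s_2>0 .
\]
Then $m=\E h+O(\epsilon)$ and $\var\partial\tilde h=s_2^2\sum j\,\E b_j^2$. By \eqref{eq:match}, we have $r_1,r_2=r+O(\epsilon)$ and $s_1,s_2=s+O(\epsilon)$. Moreover, the number $\nu$ of Lemma~\ref{lem:fix} stays below a constant less than one as $\epsilon\to0$.

\paragraph{The construction.}
Take $x$ from Lemma~\ref{lem:fix}, and put
\[
y=\mathcal Sx,\qquad R=M(y),\qquad H=M(r_2y+s_2\mathcal Py).
\]
By Lemma~\ref{lem:prod}(i),
\begin{equation}\label{eq:entry}
m+H_{ij}=\tilde h(R_{ij},A_{ij})+o(1)\qquad(i\ne j).
\end{equation}
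The error is exactly zero when $A_{ij}\notin\X_1$, because $\tilde h(\cdot,A_{ij})$ is then constant.

For the spectral view of $H$, write
\[
r_2y+s_2\mathcal Py=\frac{r_2}{r_1}(s_1x+r_1y)+z,\qquad z=s_2(\mathcal Py-x)+\Big(s_2-\frac{r_2s_1}{r_1}\Big)x .
\]
Here $z$ is a symmetric combination of blocks with $|z|_*=O(\epsilon)$. So $\|M(z)\|=O(\epsilon)\sqrt n$ by Lemma~\ref{lem:norm}(ii). By Lemma~\ref{lem:prod}(ii),
\[
M(s_1x+r_1y)=\sqrt n\,\big((\bar\phi-\phi_0)\I-u[x]^2+D\big)+n^{-1/2}E .
\]
Since $u[x]^2\succeq0$, we obtain
\[
H=H_0+n^{-1/2}(E_1+E_2),\qquad\lambda_{\max}(H_0)\le(\max\phi-\E\phi+O(\epsilon))\sqrt n .
\]
Here $E_1$ and $E_2$ are error matrices made of linked and unlinked shapes respectively. Averaging with the transpose, we may take both to be symmetric.

The matrix $n^{-1/2}E_2$ has small entries but may have a large norm. We offset it using only the entries that have room to move. Let $\omega=\one_{\X_1}/Q(\X_1)$, and define
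\[
X=m(\J-\I)+H+\zeta(A)-n^{-1/2}\,\omega(A)\circ E_2 .
\]

\paragraph{Verification.}
(a) The last term of $X$ has entries $o(1)$ and vanishes where $A_{ij}\notin\X_1$. At those entries $X_{ij}=h(0,A_{ij})$ exactly. At the others, use \eqref{eq:entry} and \eqref{eq:slack}, noting that only finitely many values of $\delta$ occur. All terms have entries at most $n^{o(1)}$.

(b) We have
\[
\bar X=H_0+\zeta(A)+n^{-1/2}\big(E_1+(1-\omega)(A)\circ E_2\big).
\]
The function $1-\omega$ is centered, so multiplying by it adds an edge between the terminals. All shapes in the parentheses are therefore linked, and the last term has norm $n^{o(1)}$ by Lemma~\ref{lem:norm}(i). Also $\|\zeta(A)\|\le3\epsilon\sqrt n$.

(c) Let $\varphi(x,a)$ be a polynomial in $x$ that depends only on the cell of $a$. By Lemma~\ref{lem:prod}(i), the matrix with off-diagonal entries $\varphi(R_{ij},A_{ij})-\E\varphi(\sG,\sA)$ agrees entrywise, up to $o(1)$, with a combination of linked shapes. Its average entry is thus $o(1)$ by Lemma~\ref{lem:norm}(i). Apply this to $\tilde h^2$ and to $\tilde h\tilde f$, where $\tilde f$ is the cell average of $f$. The terms involving $\zeta$ or $f-\tilde f$ are $O(\epsilon)$ by the Cauchy--Schwarz inequality.

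(d) The claims are standard for $\zeta(A)$ and trivial for a matrix with entries $o(1)$. It remains to treat $H$, whose shapes are connected. Two copies are correlated only if they have the same vertex set. So $\E[H_{ij}H_{ij'}]=O(1/n)$ for $j\ne j'$, and
\[
\E\Big(\sum_{j\in C}H_{ij}\Big)^2=O(|C|).
\]
Next, $\E\Tr H^4=O(n^3)$ by Lemma~\ref{lem:norm}(i), and the terms with a repeated index contribute $O(n^3)$. By exchangeability, $\E[H_{12}H_{23}H_{34}H_{41}]=O(1/n)$. Therefore $\E\Tr H_{CC}^4=O(|C|^3)$. By hypercontractivity, w.o.p.\ the row sums over $C$ are at most $|C|^{1/2}n^{o(1)}$ and $\|H_{CC}\|\le|C|^{3/4}n^{o(1)}$. Both are $o(|C|)$. \qed

\end{document}
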